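# ON MULTIVARIATE GRENANDER ESTIMATORS AT ZERO

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Grenander estimator has two standard extensions to dimension $d\ge2$: the maximum likelihood estimators over block decreasing densities and over scale mixtures of uniform densities. We show that at zero the first behaves like a maximum, and the second like a sum, of the same independent variables. For a bounded mixture, under mild conditions, the second grows like $(\log n)^{d-1}\log\log n$ and, once rescaled, is a consistent estimator of $f_0(0)$. We also find exactly how close to zero it remains uniformly consistent. For unbounded densities we obtain Fréchet and stable limits.

## 1. Introduction and Main Results

Consider independent observations $X_1,\dots,X_n$ whose density $f_0$ on $(0,\infty)^d$ is *block decreasing*, that is, nonincreasing in each coordinate. Write $P_0$ for their law, $F_0$ for their distribution function and $\mathbb P_n$ for the empirical measure. Vectors are ordered coordinatewise, $R_y=(0,y]$, $|y|=y_1\cdots y_d$, $\mathbf 1=(1,\dots,1)$, and $f(0)=\sup f$. A density is a *scale mixture of uniforms* (SMU) if
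$$f(x)=\nu([x,\infty))\qquad\text{for a measure $\nu$ on $(0,\infty)^d$ with }\int|y|\,d\nu(y)=1 .$$
Let $\widetilde f_n$ be the maximum likelihood estimator (MLE) over block decreasing densities; see Robertson (1967) and Polonik (1998). Let $\widehat f_n$ be the MLE over SMU densities; see Pavlides and Wellner (2012).

For $d=1$ both are the Grenander estimator, and the value at zero is well understood. Woodroofe and Sun (1993) proved that $\widehat f_n(0)\to_d f_0(0)/U$ for bounded $f_0$, with $U$ uniform on $(0,1)$. Balabdaoui, Jankowski, Pavlides, Seregin and Wellner (2011) tied the problem to the smallest observation. They showed that if $F_0$ varies regularly at zero with index $\gamma\in(0,1]$ and $nF_0(a_n)\to1$, then
$$na_n\widehat f_n(0)\to_d Y_\gamma=\sup_{k\ge1}kT_k^{-1/\gamma},$$
where $T_1<T_2<\cdots$ are the points of a standard Poisson process. They also found the limit of the relative error near zero.

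Much less is known for $d\ge2$, which we assume from now on. Gao and Wellner (2013, Section 5.3) conjectured that $\widehat f_n(0)=O_p((\log n)^\beta)$ for some $\beta$ when $f_0$ is a bounded SMU density. Kim, Kur and Guntuboyina (2024) obtained Hellinger rates for $\widehat f_n$. Their Lemma 3.2 converts these into pointwise bounds, but the bounds become infinite at zero. We ask:

**Q1:** Does $\widehat f_n(0)$ still carry information about $f_0(0)$?

**Q2:** Where, near zero, is the relative error of $\widehat f_n$ uniformly small?

**Q3:** What replaces $Y_\gamma$, and is it the same for the two estimators?

The part of the smallest observation is now played by the smallest of the volumes $V_i=|X_i|$, denoted by $V_{n:1}$. Let $G$ be the distribution function of $V_1$, and put
$$m_n=\frac{(\log n)^{d-1}}{(d-1)!}.$$
We use four hypotheses.

**H0:** $f_0$ is an SMU density and $B\equiv f_0(0)<\infty$.

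**H1:** $E\|X_1\|^\kappa<\infty$ for some $\kappa>0$, and $f_0(0)-f_0(t\mathbf 1)=o((\log(1/t))^{-2d})$ as $t\searrow0$.

**H2:** For some $\gamma\in(0,1]$ and all $c>0$, $G(ct)/G(t)\to c^\gamma$ as $t\searrow0$.

**H3:** $\sup_{|y|=t}F_0(y)=o(G(t))$ as $t\searrow0$.

Hypothesis **H1** requires neither compact support nor a lower bound on $f_0$. Hypothesis **H2** is Gnedenko's condition for $V_{n:1}$. Hypothesis **H3** says that the observations of small volume do not gather in one rectangle; it can never hold on the line.

Our main theorem answers **Q1** and **Q2**.

**Theorem 1.1.** *Suppose that **H0** and **H1** hold.*

*(i)*
$$\frac{(d-2)!\,\widehat f_n(0)}{(\log n)^{d-1}\log\log n}\to_p f_0(0).$$

*(ii) The variables $Z_n=\widehat f_n(0)/(Bm_n)-\log m_n$ are tight. Every subsequential limit $Z$ satisfies $tP(Z>t)\to1$ as $t\to\infty$.*

*(iii) Let $K_n>0$, and let $c_n\to0$ with $c_n\ge n^{-b}$ for some $b<1/d$. Put $D_n=\{x\le c_n\mathbf 1:\ n|x|\ge K_n\}$. Then*
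$$\sup_{x\in D_n}\left|\frac{\widehat f_n(x)}{f_0(x)}-1\right|\to_p0\qquad\text{if and only if}\qquad\frac{K_n}{\log\log n}\to\infty .$$

Thus the spike at zero is higher than on the line, but a known factor turns it into a consistent estimator. For $d=1$ no factor can do this. The tail $1/t$ of the Woodroofe–Sun limit survives in the second order term.

The next result proves the conjecture of Gao and Wellner with the best possible exponent, $\beta=d$. It also shows that **H1** cannot be dropped from Theorem 1.1.

**Proposition 1.2.** *(i) Under **H0**, $\widehat f_n(0)\le(B/d!+o_p(1))(\log n)^d$.*

*(ii) For some $f_0$ satisfying **H0**, $\widehat f_n(0)\ge(1/d!+o_p(1))(\log n)^d/\log\log n$.*

We turn to **Q3**. Here $f_0$ may be unbounded and need not be an SMU density.

**Theorem 1.3.** *Suppose that **H2** holds, and let $nG(a_n)\to1$.*

*(i) $nV_{n:1}\widetilde f_n(0)\to_p1$ if and only if **H3** holds. In that case $na_n\widetilde f_n(0)\to_dT_1^{-1/\gamma}$.*

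*(ii) If $\gamma=1$, then **H3** holds.*

*(iii) If $\gamma<1$ and **H3** holds, then*
$$na_n\big(\widetilde f_n(0),\ \widehat f_n(0)\big)\to_d\Big(T_1^{-1/\gamma},\ \sum_{k\ge1}T_k^{-1/\gamma}\Big).$$

The first limit in (iii) has the Fréchet distribution function $\exp(-t^{-\gamma})$. The second is positive stable, with Laplace transform $\exp(-\Gamma(1-\gamma)s^\gamma)$. Note that $Y_\gamma$ lies between them.

**Corollary 1.4.** *Under **H0**, $\widetilde f_n(0)/m_n\to_d f_0(0)/T_1$.*

**Remark 1.5.** The proof of Theorem 1.1 writes $Z_n$ as a sum of two terms, one converging to a stable law of index one and the other having integrable limit points. We do not prove that $Z_n$ itself converges.

**Remark 1.6.** The scales $(\log n)^{d-1}$ and $(\log\log n)/n$ are familiar from weighted multivariate empirical distribution functions; see Einmahl (1987) and Einmahl and Mason (1988). The difficulty here is that $\widehat f_n$ has no switching relation or max-min formula connecting it with the empirical distribution function.

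Section 2 derives the deterministic relations that we use instead. Section 3 treats a mixture model. The results above are proved in Appendix A, using bounds for the empirical measure from Appendix B. Constants $C$ depend only on $d$ and $f_0$.

## 2. Fenchel relations

Write $\widehat f_n(x)=\widehat\nu([x,\infty))$, and set
$$N(y)=n\mathbb P_n(R_y),\qquad d\widehat\mu=d\mathbb P_n/\widehat f_n .$$
By Pavlides and Wellner (2012, Theorem 3.1), almost surely the MLE exists and is unique, $\widehat\nu$ has finite support, and
$$\widehat\mu(R_y)\le|y|\quad\text{for all $y$, with equality at the atoms of }\widehat\nu. \tag{2.1}$$
Every atom $y$ equals the coordinatewise maximum $y'$ of the observations in $R_y$, because $|y|=\widehat\mu(R_{y'})\le|y'|$. For a set $D$, let $f_D(x)=\widehat\nu(D\cap[x,\infty))$.

**Lemma 2.1.** *(a) $\int f_D\,dx=\int f_D\,d\widehat\mu$.*

*(b) $\widehat\nu(D)\le n^{-1}\sum_i\sup\{1/|y|:y\in D,\ y\ge X_i\}$, where $\sup\emptyset=0$. In particular, $\widehat f_n(0)\le\sum_i1/(nV_i)$.*

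*(c) $\widehat f_n(y)\le N(y)/(n|y|)$ at every atom $y$.*

**Proof.** For (a), integrate the equality in (2.1) over $D$ with respect to $\widehat\nu$. Dividing by $|y|$ before integrating gives the usual self-consistency equation
$$\widehat\nu(D)=\frac1n\sum_i\frac1{\widehat f_n(X_i)}\int_{D\cap[X_i,\infty)}\frac{d\widehat\nu(y)}{|y|},$$
and (b) follows. For (c), use $\widehat f_n\ge\widehat f_n(y)$ on $R_y$ in (2.1). $\square$

Let $I=\{i:N(X_i)=1\}$ index the minimal observations. Let $\nu_2$ be the restriction of $\widehat\nu$ to $\{N\ge2\}$, and put $h(x)=\nu_2([x,\infty))$.

Call $z$ *dyadic* if its coordinates are integer powers of two. Sums over $z$ always run over dyadic points. The cells $Q_z=(z/2,z]$ partition $(0,\infty)^d$, and Lemma 2.1(b) gives
$$\nu_2(Q_z)\le2^d\,\frac{N(z)1\{N(z)\ge2\}}{n|z|}. \tag{2.2}$$
A *chain* is a set $\mathcal C=\{2^kz:k\in\mathbb Z\}$ with $z$ dyadic. Define
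$$Q_{\mathcal C}=\bigcup_{z\in\mathcal C}Q_z,\qquad W_{\mathcal C}=\max_{z\in\mathcal C}\frac{N(z)1\{N(z)\ge2\}}{n|z|}.$$

**Theorem 2.2.** *We have*
$$\widehat f_n(0)=h(0)+\sum_{i\in I}\Big(\frac1{nV_i}-h(X_i)\Big)_+ , \tag{2.3}$$
*and, for every chain $\mathcal C$,*
$$\nu_2(Q_{\mathcal C})+\sum_{i\in I:\ X_i\in Q_{\mathcal C},\ nV_i>1}\frac1{nV_i}\le1+2^{d+2}W_{\mathcal C}. \tag{2.4}$$

**Proof.** An atom with $N(y)=1$ is a minimal observation. For $i\in I$ we therefore have $\widehat f_n(X_i)=\widehat\nu\{X_i\}+h(X_i)$. By (2.1) this is at least $1/(nV_i)$, with equality if $\widehat\nu\{X_i\}>0$. Hence $\widehat\nu\{X_i\}=(1/(nV_i)-h(X_i))_+$, which gives (2.3).

Within a chain, every point of a higher cell dominates every point of a lower cell. Let $Q_z$ be the lowest cell containing an atom $y$ of $\nu_2$, if there is one. The higher cells have total mass at most $\widehat f_n(y)\le2^dW_{\mathcal C}$, by Lemma 2.1(c). The cell $Q_z$ has mass at most $2^dW_{\mathcal C}$, by (2.2).

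All minimal observations in $Q_{\mathcal C}$ lie in a single cell. The sum in (2.4) is thus at most $1$ if it has one term, and at most $2^dW_{\mathcal C}$ if it has more. $\square$

To get a lower bound from (2.3), we need $h(X_i)$ to be much smaller than $h(0)$. This calls for a finer bound than (2.2). A set $E$ is a *lower set* if $R_x\subset E$ for all $x\in E$. For any $z\in(0,\infty)^d$, put
$$\Delta_z=|z|^{-1}\sup\{|\mathbb P_n(E)-P_0(E)|:\ E\subset R_z\text{ a lower set}\}.$$
If $p,q\ge0$ are block decreasing, $p\le w$ and $0<\eta\le w$, then, with $0/0=0$,
$$\left|\int_{R_z}\frac{(p-\eta)_+}{p+q}\,d(\mathbb P_n-P_0)\right|\le2|z|\Delta_z\log(w/\eta). \tag{2.5}$$
Indeed, the integrand equals $\int_\eta^w\int_s^\infty1\{p>s,\ p+q\le t\}\,t^{-2}\,dt\,ds$, and each set appearing here is a difference of two nested lower sets.

The next proposition says that once some part of $\widehat f_n$ nearly covers $f_0$, the remaining part must be small.

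**Proposition 2.3.** *Suppose that $f_0\le B$. For a set $M$, let*
$$\varepsilon=\sup_z\frac1{|z|}\int_{R_z}(f_0-f_M)_+\,dx .$$
*Then $\widehat\nu(Q_z\setminus M)\le C(\Delta_z^{1/3}+\Delta_z+\varepsilon^{1/2})$ for every dyadic $z$.*

**Proof.** Put $p=f_{Q_z\setminus M}$, $q=f_M$ and $w=\widehat\nu(Q_z\setminus M)$, and assume $w>0$. Then $p\le w$, with equality on $R_{z/2}$, and $p=0$ outside $R_z$. Also $\widehat f_n\ge p+q$. For $0<\eta\le w$, Lemma 2.1(a), (2.1) and (2.5) give
$$\int p\,dx\le\eta|z|+\int\frac{(p-\eta)_+}{p+q}\,d\mathbb P_n\le\eta|z|+2|z|\Delta_z\log\frac w\eta+\int_{R_z}\frac{pf_0}{p+q}\,dx .$$
Since $f_0\le\min(B,q)+(f_0-q)_+$, the last integrand is at most $pB/(p+B)+(f_0-q)_+$. Consequently
$$2^{-d}\frac{w^2}{w+B}\le\frac1{|z|}\int\frac{p^2}{p+B}\,dx\le\eta+2\Delta_z\log\frac w\eta+\varepsilon .$$
Take $\eta$ to be half of the left side and use $\log t\le t$. If $w\le B$, we get $w^2\le C(\Delta_z/w+\varepsilon)$. If $w>B$, we get $w\le C(\Delta_z+\varepsilon)$. Since $\varepsilon\le B$, the claim follows in both cases. $\square$

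The block decreasing MLE is simpler to handle.

**Proposition 2.4.** *For every $A>1$,*
$$\sup_y\frac{N(y)}{n|y|}\le\widetilde f_n(0)\le(1-1/A)^{-d}\max_i\frac{1+A^d(N(AX_i)-1)}{nV_i}.$$

**Proof.** Mixing $\widetilde f_n$ with the uniform density on $R_y$ cannot increase the likelihood. So $\int_{R_y}d\mathbb P_n/\widetilde f_n\le|y|$, which gives the lower bound.

Next, $\widetilde f_n=\max_i\widetilde f_n(X_i)1_{R_{X_i}}$ almost everywhere, since otherwise the right side, renormalized, would have larger likelihood. Its top level set is $E=\bigcup_{i\in J}R_{X_i}$, where $J=\{i:X_i\in E\}$. Small perturbations by $\pm t1_E$, followed by renormalization, stay in the class. Differentiating the likelihood gives $\widetilde f_n(0)=\#J/(n\operatorname{vol}E)$.

The function
$$\phi=(1-1/A)^{-d}\sum_iV_i^{-1}1_{(X_i/A,\,X_i]}$$
satisfies $\int_E\phi\,dx\ge\#J$, so $\widetilde f_n(0)\le\sup\phi/n$. If the $i$th and $j$th boxes in this sum meet, then $X_j\le AX_i$ and $V_j\ge A^{-d}V_i$. The upper bound follows. $\square$

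## 3. Application to Mixtures

Suppose that each of $n$ hypotheses is tested in $d$ independent studies, and let $X_i$ be the vector of $p$-values for the $i$th hypothesis. Then $-2\log V_i$ is Fisher's combination statistic. For $d=1$, Balabdaoui et al. (2011) consider a fraction $\epsilon\in(0,1)$ of Lehmann alternatives with exponent $\gamma\in(0,1)$. If these alternatives are present in every study, the density is
$$f_0(x)=1-\epsilon+\epsilon\gamma^d|x|^{\gamma-1},\qquad x\in(0,1]^d .$$
Here $G(t)\sim\epsilon t^\gamma(\gamma\log(1/t))^{d-1}/(d-1)!$, while $F_0(y)\le|y|^\gamma$. So **H2** and **H3** hold, and Theorem 1.3 applies with $a_n=(\epsilon nm_n)^{-1/\gamma}$. For example, if $\gamma=1/2$ and $\xi$ is standard normal, then
$$\frac{\widetilde f_n(0)}{\epsilon^2nm_n^2}\to_d\frac1{T_1^2},\qquad\frac{\widehat f_n(0)}{\epsilon^2nm_n^2}\to_d\frac{\pi}{2\xi^2}.$$

If only the first study has power, then $f_0(x)=1-\epsilon+\epsilon\gamma x_1^{\gamma-1}$. Now $G(t)\sim\epsilon(1-\gamma)^{1-d}t^\gamma$ and $F_0(t,1,\dots,1)\ge\epsilon t^\gamma$, so **H3** fails. By Theorem 1.3(i), $\widetilde f_n(0)$ is then not asymptotic to $1/(nV_{n:1})$, just as on the line.

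## Appendix A: Proofs for Section 1

Write $L=\log n$. For $A>1$, the fraction of $R_y$ on which $|x|\le|y|/A$ is
$$\pi_A=\frac1A\sum_{k=0}^{d-1}\frac{(\log A)^k}{k!}.$$
The variable $V_1$ has the nonincreasing density $g(v)=\int f_0(x',v/|x'|)\,|x'|^{-1}dx'$, where $x'$ ranges over $(0,\infty)^{d-1}$. Under **H0**, let $\nu_0$ be the measure representing $f_0$. It has total mass $B$.

**Lemma A.1.** *Under **H0**, $g(v)\sim B(\log(1/v))^{d-1}/(d-1)!$ as $v\searrow0$. If **H1** also holds, the relative error is $O(1/\log(1/v))$.*

**Proof.** The mixture representation gives
$$g(v)=\frac1{(d-1)!}\int\big(\log(1/v)+\log|y|\big)_+^{d-1}\,d\nu_0(y).$$
Since $\int(1+|y|)\,d\nu_0<\infty$, dominated convergence proves the first claim. Next, $\nu_0\{|y|<t^d\}\le B-f_0(t\mathbf 1)$, so **H1** implies $\int|\log|y||^{d-1}d\nu_0<\infty$. Now use $|(\ell+s)_+^{d-1}-\ell^{d-1}|\le C\ell^{d-2}(1+|s|^{d-1})$ for $\ell\ge1$. $\square$

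**Lemma A.2.** *Assume **H0** and **H1**. There are nonrandom sets $\mathcal Z_n$ of $O(L^d)$ dyadic points, contained in $O(L^{d-1})$ chains, numbers $\tau_n\to0$, and events $\Omega_n$ with $P(\Omega_n)\to1$, with the following property. On $\Omega_n$, all observations and atoms lie in $\bigcup_{z\in\mathcal Z_n}Q_z$, and for all $x$,*
$$\sum_{z\ge x,\ n|z|\ge1}\widehat\nu(Q_z)\le B+\tau_n+C\sum_{z\in\mathcal Z_n,\ z\ge x,\ n|z|\ge1}(\Delta_z^{1/3}+\Delta_z). \tag{A.1}$$

**Proof.** With probability tending to one, $\max_i\|X_i\|\le n^{2/\kappa}$ and $V_{n:1}\ge n^{-2}$. Then all observations, and hence all atoms, lie in $[n^{-c},n^c]^d$ for a fixed $c$. Let $\mathcal Z_n$ index the cells meeting this cube. The stated counts hold because a chain is determined by the ratios $z_j/z_1$.

Take $a$ from Lemma B.3, and put
$$\delta=n^{-a/(2d)},\qquad M=[\delta\mathbf 1,\infty),\qquad\zeta_n=\delta^{-d}\|\widehat f_n-f_0\|_1=O_p(n^{-a/2}).$$
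Averaging $\widehat f_n$ over $(0,\delta]^d$ and over $x+[\delta,2\delta]^d$ gives
$$\widehat\nu(M)=\widehat f_n(\delta\mathbf 1)\le B+\zeta_n,\qquad f_M(x)=\widehat f_n(x\vee\delta\mathbf 1)\ge f_0(x+2\delta\mathbf 1)-\zeta_n .$$
Moreover,
$$f_0(x)-f_0(x+2\delta\mathbf 1)\le\nu_0\{y:\ y_j-2\delta<x_j\le y_j\text{ for some }j\}.$$
For every $z$, the fraction of $x\in R_z$ with $y_j-2\delta<x_j\le y_j$ is at most $2\delta/y_j$. Splitting according to whether $y\ge\sqrt\delta\,\mathbf 1$, we see that the quantity in Proposition 2.3 satisfies
$$\varepsilon\le\zeta_n+2dB\sqrt\delta+B-f_0(\sqrt\delta\,\mathbf 1)=o_p(L^{-2d}).$$
Thus $\#\mathcal Z_n\,\varepsilon^{1/2}=o_p(1)$. Summing the bound of Proposition 2.3 and adding $\widehat\nu(M)$ proves (A.1). $\square$

**Proof of Theorem 1.1(i) and (ii).** Let $S_n=\sum_i(nV_i)^{-1}1\{nV_i\le1\}$. The main step is to show that
$$E\big[\,|\widehat f_n(0)-S_n|\,1_{\Omega_n}\big]\le Cm_n. \tag{A.2}$$
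On $\Omega_n$, Theorem 2.2 gives $\widehat f_n(0)-S_n\le\sum_{\mathcal C}(1+2^{d+2}W_{\mathcal C})$, where the sum is over the chains meeting $\mathcal Z_n$. By Lemma B.2 this sum has mean $O(m_n)$.

In the other direction, (2.3) gives
$$S_n-\widehat f_n(0)\le\sum_{i:\ nV_i\le1}\Big(\frac{1\{i\notin I\}}{nV_i}+h(X_i)\Big). \tag{A.3}$$
Condition on $X_i=x$, where $n|x|\le1$. Then $i\notin I$ has probability at most $nB|x|$, so the first term has mean at most $B$.

For the second term, use $h(x)\le\sum_{z\ge x}\nu_2(Q_z)$, and put $\alpha=1/(3d+6)$. If $z\ge x$ and $n|z|<1$, then (2.2) bounds $\nu_2(Q_z)$ by $2^{d+1}(N(z)-1)/(n|z|)$. This has conditional mean at most $2^{d+1}B\le C(n|z|)^{-\alpha}$.

To the remaining cells we apply (A.1). Changing one observation changes $\Delta_z$ by at most $1/(n|z|)$. So Lemma B.1 and Jensen's inequality bound the conditional mean of $\Delta_z^{1/3}+\Delta_z$ by $C(n|z|)^{-\alpha}$ as well. Summing a geometric series in each coordinate gives
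$$\sum_{z\ge x}|z|^{-\alpha}\le C|x|^{-\alpha}. \tag{A.4}$$
Hence $E[h(X_i)1_{\Omega_n}\mid X_i=x]\le C(n|x|)^{-\alpha}$. By Lemma A.1, the expectation over $\Omega_n$ of the right side of (A.3) is at most
$$Cn\int_0^{1/n}(nv)^{-\alpha}g(v)\,dv\le C\int_0^1t^{-\alpha}(L+\log(1/t))^{d-1}dt\le Cm_n .$$
This proves (A.2).

Now put $v_n=1/(Bnm_n)$ and $\xi_{ni}=(v_n/V_i)1\{nV_i\le1\}$, so that $S_n/(Bm_n)=\sum_i\xi_{ni}$. For every $t>0$, Lemma A.1 yields
$$nP(\xi_{n1}>t)\to1/t,\qquad nE[\xi_{n1}^2;\ \xi_{n1}\le t]\le t\,nv_n\,g(v_n/t)\to t,$$
and
$$nE[\xi_{n1};\ \xi_{n1}\le1]=nv_n\int_{v_n}^{1/n}\frac{g(v)}v\,dv=\Big(1+O\Big(\frac{\log L}{L}\Big)\Big)\log(Bm_n).$$
The last expression is $\log(Bm_n)+o(1)$. By the classical criterion for triangular arrays (Gnedenko and Kolmogorov, 1954, §25), $\Lambda_n=S_n/(Bm_n)-\log m_n$ converges in law to a stable variable $\Lambda$ with Lévy measure $t^{-2}dt$ on $(0,\infty)$. In particular, $tP(\Lambda>t)\to1$.

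By (A.2), the pairs $(\Lambda_n,Z_n-\Lambda_n)$ are tight. By Fatou's lemma, each limit point $(\Lambda,\Xi)$ has $E|\Xi|<\infty$. So $P(|\Xi|>t)=o(1/t)$, and therefore $tP(\Lambda+\Xi>t)\to1$. This proves (ii). Part (i) follows because $m_n\log m_n\sim L^{d-1}(\log L)/(d-2)!$. $\square$

**Proof of Theorem 1.1(iii).** Suppose that $K_n/\log L\to\infty$, and put $u=(d+1)\log L$. By Lemma B.1 and a union bound, with probability tending to one,
$$\Delta_z\le C\big(u/(n|z|)\big)^{1/(d+2)}\qquad\text{for all }z\in\mathcal Z_n\text{ with }n|z|\ge K_n .$$
On the intersection of this event with $\Omega_n$, (A.1) and (A.4) give
$$\sup_{D_n}\widehat f_n\le B+\tau_n+C(u/K_n)^\alpha=B+o(1).$$
For fixed $t>0$, averaging over $[t,2t]^d$ and using Lemma B.3 gives $\inf_{D_n}\widehat f_n\ge f_0(2t\mathbf 1)-o_p(1)$. Let $t\searrow0$. Since $f_0\to B$ uniformly on $D_n$, sufficiency follows.

Conversely, suppose that $K_n\le K\log L$ along a subsequence. Fix $A>1$ and define $\rho$ by $n\rho^d=AK\log L$. For integers $1\le j\le\sqrt L$, put
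$$y^{(j)}=\rho\,(A^j,A^{-j},1,\dots,1),\qquad E_j=\{x\le y^{(j)}:\ |x|>\rho^d/A\}.$$
These sets are disjoint, because $|y^{(j)}\wedge y^{(k)}|\le\rho^d/A$ for $j\ne k$. They eventually lie in $D_n$, because $\rho A^{\sqrt L}=n^{-1/d+o(1)}$.

Let $\ell=nB\rho^d=ABK\log L$, $s=1+1/A$ and $t=1-\pi_A$. The count $n\mathbb P_n(E_j)$ is binomial with mean $(t+o(1))\ell$, uniformly in $j$. By Stirling's formula, it equals $\lfloor s\ell\rfloor+1$ with probability $\exp(-(J_A+o(1))\ell)$, where
$$J_A=s\log(s/t)-s+t\le(s-t)^2/t .$$
Since $AJ_A\to0$ as $A\to\infty$, we can fix $A$ so that this probability is eventually at least $L^{-1/4}$.

Multinomial counts satisfy $P(N_j\le k_j\text{ for all }j)\le\prod_jP(N_j\le k_j)$; see Mallows (1968). Hence, with probability tending to one, $\mathbb P_n(E_j)>sB\rho^d$ for some $j$. But $\widehat\mu(E_j)\le\rho^d$ by (2.1), so $\sup_{E_j}\widehat f_n>sB$. The relative error on $D_n$ then exceeds $1/A$. $\square$

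**Proof of Proposition 1.2.** By Lemma 2.1(b), part (i) follows from
$$\frac1{nL^d}\sum_{i=1}^n\frac1{V_i}\to_p\frac B{d!}. \tag{A.5}$$
To prove this, put $v=1/(nL^{d-1/2})$. By Lemma A.1, $nG(v)\to0$. The average $n^{-1}\sum_iV_i^{-1}1\{V_i>v\}$ has mean asymptotic to $BL^d/d!$ and variance at most $g(v)/(nv)=o(L^{2d})$. This gives (A.5).

For (ii), let $K_i$ be independent positive integers with $P(K_i>k)=1/\log\log(k+e^e)$ for $k\ge0$. Let $U_i$ be uniform on $(0,1]^d$, independent of each other and of the $K_i$. Let $X_i$ be the coordinatewise product of $U_i$ and $(e^{K_i},e^{-K_i},1,\dots,1)$. Then **H0** holds with $B=1$, and $V_i=|U_i|$.

Put $J=\{i:K_i>n^4\}$, so that $\#J=(1+o_p(1))\,n/\log L$. Note that $P(K_i=k)\le C/k$. By a union bound, with probability tending to one, $|K_i-K_j|>n$ for all $i\in J$ and $j\ne i$, and all coordinates of $U_1,\dots,U_n$ exceed $n^{-2}$. For such $i,j$ and large $n$,
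$$|X_i\vee X_j|\ge n^{-2d}e^n>1 .$$
Thus $J\subset I$. Every atom of $\nu_2$ above $X_i$ lies above some $X_i\vee X_j$ with $j\ne i$. Since $\widehat f_n(x)\le1/|x|$, we obtain $h(X_i)\le n^{2d+1}e^{-n}$ for $i\in J$. By (2.3),
$$\widehat f_n(0)\ge n^{-1}\sum_{i\in J}1/V_i-o_p(1).$$
The $V_i$ are independent of $J$, so (A.5), applied to this subsample, completes the proof. $\square$

**Proof of Theorem 1.3.** By **H2**, $nG(a_nt)\to t^\gamma$. Hence the ordered values of $V_i/a_n$ converge jointly to $T_1^{1/\gamma},T_2^{1/\gamma},\dots$.

(i) Assume **H3**. We claim that, for every $A>1$,
$$\max_i\frac{a_n}{V_i}\big(N(AX_i)-1\big)\to_p0. \tag{A.6}$$
Put $\eta_n=n\sup_{|y|=a_n}F_0(y)$, which tends to zero. Fix $s\in(0,1)$ and $\tau>0$. The function $F_0(y)$ increases with $y$, while $F_0(y)/|y|$ decreases. So if $|x|=ta_n$ with $t\ge s$, then
$$nF_0(Ax)\le\eta_n\max(1,A^dt)\le\eta_nA^dt/s .$$
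Given $X_i=x$, Chernoff's bound shows, for large $n$, that $N(AX_i)-1\ge\tau t$ has probability at most $\beta_n^t$, where $\beta_n=(e\eta_nA^d/(s\tau))^\tau\to0$. The maximum in (A.6) therefore exceeds $\tau$ with probability at most
$$nG(sa_n)+\int_s^\infty\beta_n^t\,na_ng(a_nt)\,dt .$$
Since $na_ng(a_nt)\le nG(sa_n)/s$ for $t\ge s$, this tends to $s^\gamma$. Letting $s\searrow0$ proves (A.6). Now Proposition 2.4, with $A$ arbitrarily large, gives $nV_{n:1}\widetilde f_n(0)\to_p1$, and the Fréchet limit follows.

If **H3** fails, then along a subsequence there are points $y_n$ with $nG(|y_n|)\to1$ and $nF_0(y_n)\ge2c>0$. The set $R_{y_n}\setminus(sy_n,y_n]$ has probability at most $G(s|y_n|)$, which is eventually below $c/n$ for a small fixed $s$. Cover $(sy_n,y_n]$ by a bounded number of boxes $(x/\theta,x]\subset R_{y_n}$, where $\theta^d=3/2$. One of them has probability at least $c'/n$, for a fixed $c'>0$. With probability at least
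$$\binom n2(c'/n)^2\big(1-G(|y_n|)\big)^{n-2},$$
which is bounded away from zero, this box contains two observations and all the others have $V_i>|y_n|$. On that event Proposition 2.4 gives $\widetilde f_n(0)\ge2/(n|x|)\ge4/(3nV_{n:1})$.

(ii) Let $|y|=t$. Under the uniform law on $R_y$, both $f_0(x)$ and $1\{|x|\le t/A\}$ are decreasing functions of independent coordinates. They are positively correlated by Harris's inequality, so $G(t/A)\ge\pi_AF_0(y)$. If $\gamma=1$, it follows that
$$\limsup_{t\searrow0}\sup_{|y|=t}\frac{F_0(y)}{G(t)}\le\frac1{A\pi_A}\le\frac1{\log A},$$
where we used $d\ge2$. Let $A\to\infty$.

(iii) Fix $K>1$. By Karamata's theorem,
$$E\sum_i\min\Big(\frac{a_n}{V_i},\frac1K\Big)=na_n\int_{Ka_n}^\infty\frac{G(v)}{v^2}\,dv\to\frac{K^{\gamma-1}}{1-\gamma}. \tag{A.7}$$
If $X_i\le y$, $|y|\le Ka_n$ and $V_i\ge sa_n$, then $y\le(K/s)X_i$. So (A.6) and the tightness of $a_n/V_{n:1}$ show that, with probability tending to one, $N(y)\le1$ whenever $|y|\le Ka_n$.

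On this event, $V_i\le Ka_n$ implies $i\in I$, and Lemma 2.1(b) bounds $na_nh(0)$ by the sum in (A.7). Since $K$ is arbitrary, $na_nh(0)\to_p0$. On the same event, Lemma 2.1(b) and (2.3) give
$$0\le\sum_i\frac{a_n}{V_i}-na_n\widehat f_n(0)\le\#\{i:V_i\le Ka_n\}\,na_nh(0)+\sum_{i:\ V_i>Ka_n}\frac{a_n}{V_i}.$$
The count is $O_p(1)$, and (A.7) controls the last sum. Letting $n\to\infty$ and then $K\to\infty$, we find that $na_n\widehat f_n(0)=\sum_ia_n/V_i+o_p(1)$. The joint limit now follows from part (i), the convergence of the ordered values, and (A.7), as in LePage, Woodroofe and Zinn (1981). $\square$

**Proof of Corollary 1.4.** By Lemma A.1, **H2** holds with $\gamma=1$, and we may take $a_n=1/(Bnm_n)$. Apply parts (i) and (ii) of Theorem 1.3. $\square$

## Appendix B: Bounds for the Empirical Measure

We assume **H0** throughout. The first lemma is the standard grid approximation of lower sets.

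**Lemma B.1.** *If $r=n|z|\ge1$ and $u>0$, then with probability at least $1-2e^{-u}$,*
$$\Delta_z\le C\big(r^{-1/(d+2)}+\sqrt{u/r}+u/r\big).$$
*Consequently, $E\Delta_z\le Cr^{-1/(d+2)}$.*

**Proof.** Divide $R_z$ into $k^d$ congruent boxes. They form at most $dk^{d-1}$ diagonals. On each diagonal, at most one box meets a given lower set without being contained in it. Each lower set therefore lies between two unions of boxes whose probabilities differ by at most $dB|z|/k$.

Apply Bernstein's inequality to all $2^{k^d}$ unions. With probability at least $1-2e^{-u}$,
$$\Delta_z\le\frac{dB}k+\sqrt{\frac{2B(k^d+u)}r}+\frac{k^d+u}r .$$
Take $k=\lceil r^{1/(d+2)}\rceil$. Integrating the tail bound gives the expectation. $\square$

**Lemma B.2.** *For every chain, $EW_{\mathcal C}\le3eB$.*

**Proof.** Let $t\ge2e$, and let $z^{(k)}$ be the largest point of $\mathcal C$ with $nB|z^{(k)}|<k/t$. If $W_{\mathcal C}>Bt$, then $N(z^{(k)})\ge k$ for some $k\ge2$. Hence
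$$P(W_{\mathcal C}>Bt)\le\sum_{k\ge2}\frac{(k/t)^k}{k!}\le\sum_{k\ge2}(e/t)^k\le\frac{2e^2}{t^2}.$$
Integrate over $t$. $\square$

The last lemma uses the basic inequality for convex classes of van de Geer (2000). Its rate is far from that of Kim, Kur and Guntuboyina (2024), but it holds under weaker assumptions, and any power of $n$ is enough for us.

**Lemma B.3.** *If $E\|X_1\|^\kappa<\infty$ for some $\kappa>0$, then $\|\widehat f_n-f_0\|_1=O_p(n^{-a})$ for some $a>0$.*

**Proof.** Let $\psi=f_0/(f_0+\widehat f_n)$. Integrating (2.1) against $\nu_0$ gives $\mathbb P_n(f_0/\widehat f_n)\le1$. So $\mathbb P_n\psi\le1/2$ by Jensen's inequality. By the Cauchy–Schwarz inequality,
$$\frac18\|\widehat f_n-f_0\|_1^2\le\frac14\int\frac{(\widehat f_n-f_0)^2}{\widehat f_n+f_0}\,dx=P_0\psi-\frac12\le(P_0-\mathbb P_n)\psi .$$
Apply (2.5) with $p=f_0$, $q=\widehat f_n$, $w=B$, $\eta=1/n$ and $z=s\mathbf 1$, where $s^d=n^{1/(2d+4)}$. By Markov's inequality and Lemma B.1, the right side above is at most
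$$P_0(R_z^c)+\frac{|z|}n+2|z|\Delta_z\log(Bn)=O_p\big(s^{-\kappa}+n^{-1/(2d+4)}\log n\big).\qquad\square$$
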